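# The Approximation Guarantee of Fast-PD: A Short Proof from Two Residual Identities

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Komodakis, Tziritas and Paragios on the Fast-PD algorithm for Markov random fields. Suppose the pairwise potentials are nonnegative multiples of a function $d\ge 0$ that vanishes exactly on pairs of equal labels. Neither symmetry nor the triangle inequality is assumed. The theorem says that the final primal-dual pair satisfies three relaxed complementary slackness conditions. For nonnegative singleton potentials, the final labeling is therefore within a factor $2d_{\max}/d_{\min}$ of the optimum. We read all three conditions, and also termination, from two identities for residual capacities, one for an edge and one for a node. Linear programming duality is not invoked, and the only fact needed about maximum flows is that they admit no augmenting path.

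## I. Introduction

Stereo matching, image restoration and many other vision problems ask for a labeling of a graph that fits the data and varies little across edges. Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite graph, with each edge $pq$ listed once in a fixed orientation. Let $\mathcal L$ be a finite set of at least two labels. Optimizing a Markov random field (MRF) means finding a labeling $\mathbf x\in\mathcal L^{\mathcal V}$ of small energy

$$E(\mathbf x)=\sum_{p\in\mathcal V}\mathfrak c_p(x_p)+\sum_{pq\in\mathcal E}D_{pq}(x_p,x_q),\qquad D_{pq}(a,b)=w_{pq}\,d(a,b). \tag{1}$$

Throughout, all data are real numbers and

$$w_{pq}\ge 0,\qquad d(a,a)=0,\qquad d(a,b)>0\ \text{ for } a\ne b. \tag{2}$$

We write $d_{\max}$ and $d_{\min}$ for the largest and smallest values of $d(a,b)$ with $a\neq b$, and set $f_{\rm app}=2d_{\max}/d_{\min}$.

The Fast-PD algorithm [1], [2] treats this NP-hard problem by a sequence of maximum flow computations, carrying dual variables from each to the next. Its central guarantee is Theorem 4 of [1]. The final variables satisfy three slackness conditions, and if $\mathfrak c_p\ge0$, these make the labeling an $f_{\rm app}$-approximation. The published proof combines three lemmas, a separate discussion of the capacities, and the analysis of an earlier algorithm. This suggests a question:

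- How much must be known about one iteration of Fast-PD to obtain the whole guarantee?

Two identities turn out to be enough.

**An identity for edges.** In one iteration, an edge has a single degree of freedom. We describe it by a number $\ell$ and express its new value through the two residual capacities of the edge. Since residuals are nonnegative, we get one slackness condition. Since they vanish across the cut, we get another. Edges that violate the triangle inequality need no separate treatment.

**An identity for nodes.** The two competing labels at a node differ in height by the difference of two residual capacities. This gives the remaining condition when no label changes, and a strict decrease of the energy otherwise.

Section II discusses earlier proofs. Section III introduces the dual variables, and Section IV states the algorithm and the theorems. Section V records consequences, and Section VI concludes. Appendix A contains the entire proof of the main theorem, and Appendix B treats expansion moves.

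## II. Related work

The factor $2d_{\max}/d_{\min}$ goes back to the analysis of $\alpha$-expansion for metric $d$ by Boykov, Veksler and Zabih [5]. Their argument starts from a labeling that no expansion move improves. It does not cover non-metric runs of Fast-PD, and it says nothing about dual variables.

Komodakis and Tziritas [3], [4] introduced the primal-dual framework used here and extended the factor to non-metric $d$. Heights, loads, the three slackness conditions, the scaling of the dual solution, and the sum of active heights as a measure of progress all come from their work. Fast-PD modifies their algorithm PD3$_a$. Fix, Wang and Zabih [7] later extended the framework to higher-order MRFs. Identity (4) below is the classical reparameterization identity, which goes back to Schlesinger (see [8]).

The algorithm and its guarantees are due to the authors of [1]. Our contribution is the proof, which compares with theirs as follows. Conditions (C1)–(C3) are stated in Section III.

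| Claim | Treatment in [1] | Treatment here |
|---|---|---|
| (C1) | referred to the analysis of PD3$_a$ in [3] | node identity |
| (C2) | derived from a saturation property, (29) there, stated without proof | edge identity |
| (C3) | Lemmas A.1–A.3, with a case analysis, and a four-label identity | the same edge identity |
| Factor $f_{\rm app}$ | relaxed complementary slackness for an LP, via [3] | one chain of inequalities |
| Termination | presupposed | the same two identities |

The saturation idea behind (C2) is that of [1], and the quantity we call $B$ occurs in one case of their Lemma A.3. The main saving comes from bounding one load on both sides, uniformly in all cases, where [1] follows separate upper bounds on two loads.

The closest alternative treatment is Kolmogorov's note [6], which rederives Fast-PD in a different formalism. We had access only to its opening. Our step-by-step comparison is therefore limited to [1], and we do not claim that no individual step below appears in [6].

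## III. Primal-dual pairs for MRFs

### A. Balance variables, heights and loads

A dual solution $\mathbf y$ has one real *balance variable* $y_{pq}(a)$ for each edge and label. We always set $y_{qp}(a)=-y_{pq}(a)$. *Heights* and *loads* are defined by

$$h_p(a)=\mathfrak c_p(a)+\sum_{q\sim p}y_{pq}(a),\qquad \mathrm{load}_{pq}(a,b)=y_{pq}(a)-y_{pq}(b), \tag{3}$$

where $q\sim p$ ranges over the neighbors of $p$. Grouping the terms by edges gives, for every $\mathbf y$ and every labeling $\mathbf z$,

$$\sum_p h_p(z_p)=\sum_p\mathfrak c_p(z_p)+\sum_{pq}\mathrm{load}_{pq}(z_p,z_q). \tag{4}$$

The right-hand side is the energy with each pairwise potential replaced by a load.

### B. The relaxed slackness conditions

Put $M_{pq}=w_{pq}d_{\max}$. Conditions (17)–(19) of [1] are

$$h_p(x_p)=\min_{a}h_p(a)\qquad \forall p\in\mathcal V, \tag{C1}$$

$$\mathrm{load}_{pq}(x_p,x_q)=D_{pq}(x_p,x_q)\qquad \forall pq\in\mathcal E, \tag{C2}$$

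$$\mathrm{load}_{pq}(a,b)\le 2M_{pq}\qquad \forall pq\in\mathcal E,\ a,b\in\mathcal L. \tag{C3}$$

The assumptions $d(a,a)=0$ and $\mathfrak c_p\ge0$ are implicit in [1]. Condition (C2) requires the first, because $\mathrm{load}_{pq}(a,a)=0$. The second belongs to the setting of [3], and we use it only for multiplicative bounds.

## IV. The Fast-PD algorithm and its guarantee

Fast-PD works on one label $c$ at a time, using a network $\mathcal G^c$ on $\mathcal V\cup\{\mathfrak s,\mathfrak t\}$. Write $[u]^+=\max(u,0)$. Each node $p$ has arcs $\mathfrak sp$ and $p\mathfrak t$, with

$$\mathrm{cap}_{\mathfrak sp}=[h_p(x_p)-h_p(c)]^+,\qquad \mathrm{cap}_{p\mathfrak t}=[h_p(c)-h_p(x_p)]^+. \tag{5}$$

Each edge gives arcs $pq$ and $qp$. Their capacities are zero if $c\in\{x_p,x_q\}$, and otherwise

$$\mathrm{cap}_{pq}=[D_{pq}(c,x_q)-\mathrm{load}_{pq}(c,x_q)]^+,\qquad \mathrm{cap}_{qp}=[D_{pq}(x_p,c)-\mathrm{load}_{pq}(x_p,c)]^+. \tag{6}$$

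A flow $f$ has the nonnegative *residual capacities*

$$r_{\mathfrak sp}=\mathrm{cap}_{\mathfrak sp}-f_{\mathfrak sp},\qquad r_{p\mathfrak t}=\mathrm{cap}_{p\mathfrak t}-f_{p\mathfrak t},\qquad r_{pq}=\mathrm{cap}_{pq}-f_{pq}+f_{qp},$$

where the last formula applies to both directions of an edge. Fig. 1 gives the algorithm.

> **INIT.** Choose any labeling $\mathbf x$ and set $\mathbf y=\mathbf 0$. On each edge with $x_p\ne x_q$, adjust $y_{pq}(x_p)$ so that (C2) holds.
>
> **Outer iteration.** For each $c\in\mathcal L$ in turn, perform the following *$c$-iteration*.
>
> 1. **PREEDIT.** On each edge with $\mathrm{load}_{pq}(c,x_q)>D_{pq}(c,x_q)$ or $\mathrm{load}_{pq}(x_p,c)>D_{pq}(x_p,c)$, adjust $y_{pq}(c)$ so that $\mathrm{load}_{pq}(c,x_q)=D_{pq}(c,x_q)$.
> 2. **UPDATE.** Compute a maximum flow $f$ in $\mathcal G^c$. Obtain $\mathbf y'$ by adding $f_{pq}-f_{qp}$ to each $y_{pq}(c)$. Let $R\subseteq\mathcal V$ consist of the nodes reachable from $\mathfrak s$ along arcs of positive residual capacity. Set $x'_p=c$ for $p\in R$, and $x'_p=x_p$ otherwise.
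> 3. **POSTEDIT.** Set $(\mathbf x,\mathbf y)\leftarrow(\mathbf x',\mathbf y')$. On each edge with $\mathrm{load}_{pq}(x_p,x_q)>D_{pq}(x_p,x_q)$, adjust $y_{pq}(c)$ to obtain equality.
>
> **Stop** if the outer iteration ends with the labeling it began with. Otherwise perform another.

*Fig. 1: Fast-PD, as specified in Figs. 4, 8 and 9 of [1].*

The idea of the analysis is to watch the number $\ell=\mathrm{load}_{pq}(c,x_q)$. It has two target values: the one that (C2) would demand if only $p$ took the label $c$, and the one it would demand if only $q$ did. Both lie in $[-M_{pq},M_{pq}]$. PREEDIT puts $\ell$ between the targets, whatever its history, and the flow keeps it between them. The triangle inequality only decides which target is larger, and the argument never needs to know this.

This leads to the main theorem, which is Theorem 4 of [1] with termination included (see Appendix A).

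**Theorem 1.** *Assume (2), and start Fast-PD from any pair satisfying (C2), such as the pair produced by INIT. For any order of the labels and any choice of maximum flows, the algorithm stops, and its last pair $(\mathbf x,\mathbf y)$ satisfies (C1)–(C3). If the singleton potentials $\mathfrak c_p$ are nonnegative, then $E(\mathbf x)\le f_{\rm app}E(\mathbf z)$ for every labeling $\mathbf z$.*

A *$c$-expansion* of $\mathbf x$ is a labeling $\mathbf z$ with $z_p\in\{x_p,c\}$ for all $p$. The same identities also give Theorem 5 of [1] (see Appendix B).

**Theorem 2.** *Assume (2) and the triangle inequality $d(a,b)\le d(a,c)+d(c,b)$ for all labels $a,b,c$. Then a $c$-iteration started from a pair $(\mathbf x,\mathbf y)$ satisfying (C2) returns a $c$-expansion of $\mathbf x$ of minimum energy.*

## V. Consequences for single and dynamic MRFs

### A. Per-instance bounds

The dual certificate of [3], [4] is retained. Assume $\mathfrak c_p\ge0$, let $(\mathbf x,\mathbf y)$ be the last pair, and put

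$$\Lambda=\sum_p\min_a\Big(\mathfrak c_p(a)+\frac1{f_{\rm app}}\sum_{q\sim p}y_{pq}(a)\Big).$$

By (C3), the loads of $\mathbf y/f_{\rm app}$ are at most the pairwise potentials. Thus $\mathbf y/f_{\rm app}$ is feasible for the dual program in [1], and (4) gives $\Lambda\le\min_{\mathbf z}E(\mathbf z)$. By (C1), each expression in parentheses is at least $h_p(a)/f_{\rm app}\ge h_p(x_p)/f_{\rm app}$. Hence (4) and (C2) give $\Lambda\ge E(\mathbf x)/f_{\rm app}$.

### B. Potentials that vary over time or over edges

Theorem 1 asks only that the initial pair satisfy (C2). If the potentials change and still obey (2), one may keep the previous pair and restore (C2) by the adjustment in INIT. This is the dynamic version of Fast-PD in [1], so it is covered as well.

The proof also never compares the potentials of different edges. It applies when each edge has its own function $d_{pq}$ obeying (2), with $M_{pq}=\max D_{pq}$ and with $f_{\rm app}$ the largest of the edgewise factors.

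## VI. Conclusions

The guarantee of Fast-PD rests on a dichotomy. A $c$-iteration either lowers the energy, or keeps the labeling and establishes the inequalities needed for the label $c$. In the last outer iteration, the second alternative holds for every label. We have not considered the estimates of [1] on the number of augmenting paths, which are a separate matter.

## Appendix A: Proof of Theorem 1 on the last primal-dual pair

One lemma, about a single iteration, is needed.

**Lemma A.1.** *Assume (2). A $c$-iteration that starts with (C2) also ends with (C2). Moreover, one of the following holds.*

*(i) The energy strictly decreases.*

*(ii) The labeling is unchanged, as are $y_{pq}(x_p)$ and $y_{pq}(x_q)$ on every edge, and at the end of the iteration*

$$h_p(c)\ge h_p(x_p)\quad\forall p,\qquad\quad |\mathrm{load}_{pq}(c,x_q)|\le M_{pq}\quad\forall pq. \tag{7}$$

*Proof.* Let $\mathbf x$ be the labeling at the start. Primes denote values just after UPDATE.

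*Edges.* Fix an edge $pq$, drop its subscript from $D$, $M$ and $\mathrm{load}$, and put

$$\ell=\mathrm{load}(c,x_q),\qquad A=D(c,x_q),\qquad B=D(x_p,x_q)-D(x_p,c).$$

Both $A$ and $B$ lie in $[-M,M]$. By (3) and (C2), $\mathrm{load}(x_p,c)=D(x_p,x_q)-\ell$, so

$$D(c,x_q)-\mathrm{load}(c,x_q)=A-\ell,\qquad D(x_p,c)-\mathrm{load}(x_p,c)=\ell-B. \tag{8}$$

If $c\in\{x_p,x_q\}$, then $\ell=A=B$, so neither PREEDIT nor the flow touches the edge. Only variables of label $c$ are ever modified. Hence, on every edge, PREEDIT and UPDATE preserve $y_{pq}(x_p)$ and $y_{pq}(x_q)$. They therefore preserve $\mathrm{load}(x_p,x_q)$, the validity of (8), and all heights $h_p(x_p)$.

By (8), PREEDIT keeps $\ell$ if $B\le\ell\le A$, and otherwise sets $\ell=A$. From now on, unprimed dual quantities are those after PREEDIT, so $|\ell|\le M$. The capacities are $\mathrm{cap}_{pq}=[A-\ell]^+$ and $\mathrm{cap}_{qp}=[\ell-B]^+$. Thus $\ell'=\ell+f_{pq}-f_{qp}$ can be written as the **edge identity**

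$$\boxed{\ \ell'=\max(\ell,A)-r_{pq}=\min(\ell,B)+r_{qp}.\ } \tag{9}$$

Residuals are nonnegative, so $|\ell'|\le M$. We also have

$$\mathrm{load}'(x'_p,x'_q)\ge D(x'_p,x'_q). \tag{10}$$

Indeed, if only $p$ is in $R$, then $r_{pq}=0$ and so $\ell'\ge A$. If only $q$ is in $R$, then $r_{qp}=0$ and so $\ell'\le B$. In both cases (8) gives (10). If neither end is in $R$, equality holds by (C2), and if both are, the two sides vanish.

In particular, (10) can be strict only when exactly one of $x'_p,x'_q$ equals $c$. So the adjustment in POSTEDIT is possible, and it restores (C2).

*Nodes.* Flow conservation gives $h'_p(c)=h_p(c)+f_{\mathfrak sp}-f_{p\mathfrak t}$. By (5), $h'_p(x_p)=h_p(x_p)=h_p(c)+\mathrm{cap}_{\mathfrak sp}-\mathrm{cap}_{p\mathfrak t}$. Subtracting gives the **node identity**

$$\boxed{\ h'_p(c)-h'_p(x_p)=r_{p\mathfrak t}-r_{\mathfrak sp}.\ } \tag{11}$$

If $R=\emptyset$, then $\mathbf x'=\mathbf x$, POSTEDIT adjusts nothing, and every $r_{\mathfrak sp}$ is zero. So (11) and $|\ell'|\le M$ give (ii).

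If $R\ne\emptyset$, then $r_{\mathfrak sp}>0$ for some $p\in R$. Also $r_{p\mathfrak t}=0$ for all $p\in R$, since otherwise the flow could be augmented. By (4), inequality (10) gives $E(\mathbf x')\le\sum_ph'_p(x'_p)$, and (C2) gives $E(\mathbf x)=\sum_ph'_p(x_p)$. Hence, by (11),

$$E(\mathbf x')-E(\mathbf x)\le\sum_{p\in R}\big(h'_p(c)-h'_p(x_p)\big)=-\sum_{p\in R}r_{\mathfrak sp}<0,$$

which is (i). □

**Proof of Theorem 1.** By Lemma A.1, (C2) holds after every iteration, and each change of labeling strictly lowers the energy. There are finitely many labelings, so the algorithm stops.

The last outer iteration begins and ends with the same energy, so each of its $c$-iterations falls under (ii). Once (7) holds for a label $c$, it holds to the end, because the later iterations change none of $y_{pq}(c)$, $y_{pq}(x_p)$ and $y_{pq}(x_q)$. The last pair therefore satisfies (7) for all $c$. The first half of (7) is (C1). The second half gives (C3):

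$$\mathrm{load}_{pq}(a,b)=\mathrm{load}_{pq}(a,x_q)-\mathrm{load}_{pq}(b,x_q)\le 2M_{pq}.$$

It follows that $\mathrm{load}_{pq}(a,b)\le f_{\rm app}D_{pq}(a,b)$: both sides vanish for $a=b$, and $2M_{pq}=f_{\rm app}w_{pq}d_{\min}\le f_{\rm app}D_{pq}(a,b)$ for $a\ne b$. For any labeling $\mathbf z$, (4), (C2) and (C1) now yield

$$E(\mathbf x)=\sum_ph_p(x_p)\le\sum_ph_p(z_p)\le\sum_p\mathfrak c_p(z_p)+f_{\rm app}\sum_{pq}D_{pq}(z_p,z_q).$$

If $\mathfrak c_p\ge0$, the right-hand side is at most $f_{\rm app}E(\mathbf z)$. □

## Appendix B: Proof of Theorem 2 on expansion moves

We keep the notation of the proof of Lemma A.1. The closing chain of inequalities is the one used in [1].

**Proof of Theorem 2.** Let $\mathbf z$ be a $c$-expansion of $\mathbf x$. The triangle inequality gives $B\le A$ on every edge. So $B\le\ell\le A$ after PREEDIT, and then $B\le\ell'\le A$ by (9). By (8), we have $\mathrm{load}'(z_p,z_q)\le D(z_p,z_q)$ when $(z_p,z_q)$ is $(c,x_q)$ or $(x_p,c)$. For $(x_p,x_q)$ and $(c,c)$, equality holds.

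Next, $r_{p\mathfrak t}=0$ for $p\in R$, and $r_{\mathfrak sp}=0$ for $p\notin R$. So (11) shows that $h'_p(x'_p)=\min\{h'_p(c),h'_p(x_p)\}\le h'_p(z_p)$. Using (10) and (4),

$$E(\mathbf x')\le\sum_ph'_p(x'_p)\le\sum_ph'_p(z_p)\le E(\mathbf z).$$

Since $\mathbf x'$ is itself a $c$-expansion of $\mathbf x$, the theorem follows. □
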